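# Compound TCP with Random Early Detection (RED): the least averaging memory for local stability at large bandwidth-delay products

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Early Detection (RED) drops packets according to an exponentially weighted average of the queue size, and several studies have concluded that the average is best removed. We ask what averaging can achieve when its weights may be chosen freely. We study local stability in the fixed-delay fluid model of Compound TCP-RED due to Manjunath and Raina. The drop curve and the protocol parameters, including the exponent $k<1$, are fixed. The per-flow bandwidth-delay product $W$ grows, and the weights may depend on it. We measure the memory of an average by the mean age of its samples, in round-trip times.

For large $W$, stability is impossible without averaging and possible with it. If the weights do not increase with age, the least stabilising memory is asymptotic to an explicit constant times $W^{4-2k}$. A smoothed sliding window with a small extra weight on the current sample approaches this value, while mixtures of exponential averages need asymptotically twice as much. If the weights are only required to be non-negative, the least memory is of order $\log W$, or $(\log W)^2$ under a sufficiently small fixed stability margin. These short averages are necessarily conditionally stable: each loses stability for some flatter drop curve.

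## I. Introduction

Router buffers absorb bursts of traffic, but a buffer that stays full delays every packet that passes through it. Active queue management addresses this by signalling congestion early. The RED policy [1] does so by dropping packets with a probability that increases with an exponentially weighted moving average of the queue size. The senders react one round-trip time (RTT) later, and the resulting feedback loop can become unstable when the delay or the capacity is large [2].

The average has long been suspected of making matters worse. Hollot, Misra, Towsley and Gong [3] found it unhelpful in a linearised model of TCP Reno, and recommended proportional and proportional-integral control instead. The simulations of Misra, Ott and Baras [4] also favour the instantaneous queue size. Haider and Harris [5] proposed using the instantaneous and averaged queue sizes together. The work closest to ours is that of Manjunath and Raina [6], who analysed Compound TCP-RED with and without exponential averaging. In their stability charts, the system without averaging tolerates larger RTTs.

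These studies concern particular averages. General weights appear in the literature on distributed delays. Bernard and Crauste [7] showed that, for scalar linear equations, a discrete delay is the worst case among exponentially tailed distributions with a given mean. Atay [8] compared distributions of equal mean for weak feedback near a Hopf bifurcation. We know of no work that determines how much memory is needed to stabilise RED far beyond its stability boundary.

Changing the weights is a natural way to seek stability, because it leaves the equilibrium queue size and loss rate unchanged. Its cost is that the router acts on old information. This raises three questions:

(i) How old must the samples be, on average, for the equilibrium to be stable?

(ii) Which weights are best, and how much is lost by using exponential ones?

(iii) What is the cost of the convention that an older sample never counts for more than a newer one?

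We answer these questions for local stability in the model of [6], with a fixed drop curve, as the bandwidth-delay product $W$ tends to infinity. We first extend the model to arbitrary weights (Section II). For non-increasing weights, we find the least memory with its leading constant (Section III). With the default exponent of Compound TCP it grows as $W^{5/2}$. We then drop monotonicity, show that the least memory is of order $\log W$, and determine its dependence on the stability margin up to constant factors (Section IV). Section V concludes.

## II. Models

We describe the fluid model and the averaging rules, and then derive the characteristic equation.

### A. Compound TCP and queue dynamics

Let $w$ be the average window size, $q$ the per-flow queue size and $p$ the packet-drop probability. Let $W=\tilde C\tau$, where $\tilde C$ is the per-flow capacity and $\tau$ is the RTT. With time measured in RTTs, the model of [6] for a non-empty queue is

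$$
\begin{aligned}
\dot w(t)&=\Big(\alpha w(t)^{k-1}\big(1-p(t-1)\big)-\beta w(t)p(t-1)\Big)w(t-1),\\
\dot q(t)&=\big(1-p(t)\big)w(t)-W.
\end{aligned}\tag{1}
$$

We assume $\alpha,\beta>0$ and $0\le k<1$. Compound TCP has $(\alpha,\beta,k)=(1/8,1/2,3/4)$, and TCP Reno has $(1,1/2,0)$.

### B. RED with a general averaging rule

An *averaging rule* is a probability measure $\nu$ on $[0,\infty)$ with finite mean. As in [6], RED operates on the affine part of its drop curve, with slope $\rho>0$ and lower threshold $\underline b$:

$$
p(t)=\rho\Big(\int q(t-t')\,\nu(dt')-\underline b\Big).\tag{2}
$$

The *memory* and the transfer function of the rule are

$$
m=\int t\,\nu(dt),\qquad K(s)=\int e^{-st}\,\nu(dt).
$$

The two regimes in [6] correspond to an exponential distribution and to the point mass $\delta_0$.

We call a rule *monotone* if it consists of a possible atom at $0$ and a non-increasing density on $(0,\infty)$. We call it an *exponential mixture* if it is a mixture of exponential distributions, with $\delta_0$ allowed as the exponential of mean zero. Exponential mixtures are monotone.

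### C. Linearised system

The non-trivial equilibrium does not depend on $\nu$. It is determined by

$$
p^*=\frac{\alpha}{\alpha+\beta (w^*)^{2-k}},\qquad w^*(1-p^*)=W,\qquad q^*=\underline b+p^*/\rho .
$$

Define

$$
a=(2-k)\alpha (w^*)^{k-1}(1-p^*),\qquad c=\rho\beta (w^*)^2,\qquad h=\frac1{\beta w^*}.
$$

Perturbations $u_1,u_2,u_3$ of $w,q,p$ satisfy, to first order,

$$
\dot u_1=-au_1-\frac{\beta (w^*)^2}{1-p^*}u_3(t-1),\qquad
\dot u_2=(1-p^*)u_1-w^*u_3,\qquad u_3=\rho\,\nu*u_2 .
$$

The characteristic function is therefore

$$
\Delta(s)=D(s)+cK(s)P(s),\qquad D(s)=s(s+a),\qquad P(s)=e^{-s}+h(s+a),\tag{3}
$$

and the loop transfer function is $L=cKP/D$.

We call a rule *stable* if $\Delta$ has no zero with $\operatorname{Re}s\ge0$. This is the usual criterion for local stability. For $M>1$, we call a stable rule *$M$-stable* if

$$
|1+L(j\omega)|\ge 1/M\qquad\text{for all real }\omega\neq0,
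$$

so that the Nyquist curve stays at distance at least $1/M$ from $-1$. The case $M=\infty$ means stability alone.

We make three remarks about the setting.

(i) As in [6], all flows share one constant RTT, and queueing delay is neglected. All our results concern local stability in this model.

(ii) Throughout, $\alpha,\beta,k,\rho$ are fixed and $W\to\infty$. Then $w^*\sim W$, and

$$
a\sim(2-k)\alpha W^{k-1}\to0,\qquad c\sim\rho\beta W^2\to\infty,\qquad h\to0 .
$$

(iii) The rule may depend on $W$. Every rule that we construct has an exponentially decaying tail.

Our lower bounds use the right half-plane zeros of $P$. Put $X=\log(1/h)\sim\log W$. The Appendix shows that, for each fixed $A>0$ and all large $W$, there are distinct zeros $z_n$, $|n|\le AX$, with

$$
z_n=X+(2n+1)\pi j+O(\log X),\qquad |z_{n+1}-z_n|\le7,\qquad z_{-1}=\overline{z_0},\qquad \operatorname{Im}z_0\to\pi.\tag{4}
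$$

## III. Compound TCP with RED under monotone averaging

Let $m_{\rm mon}(W)$ be the infimum of the memories of stable monotone rules. Let $m_{\rm exp}(W)$ be the corresponding infimum for exponential mixtures.

**Theorem 1.** *For fixed $\alpha,\beta,\rho>0$ and $0\le k<1$, as $W\to\infty$,*

$$
m_{\rm mon}(W)\sim\frac{2c}{a^2}\sim\frac{2\rho\beta}{(2-k)^2\alpha^2}\,W^{4-2k},
\qquad
m_{\rm exp}(W)\sim\frac{4c}{a^2}.\tag{5}
$$

We first derive a necessary condition for stability, and then a matching sufficient condition. Both use the decomposition

$$
\frac{s\Delta(s)}{cP(s)}=\Psi(s)+Q(s),\qquad \Psi(s)=sK(s),\qquad Q(s)=\frac{s^2(s+a)}{cP(s)},\tag{6}
$$

in which only $\Psi$ depends on the rule.

For large $W$, the function $E=1/P$ is analytic on $|s|\le3$, is real on the real axis, and equals $e^s+O(h)$. Write $E(jy)=E_r+jE_i$. For $|y|\le2$, Cauchy's estimate for the derivative of $E-e^s$ gives

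$$
\begin{gathered}
E_r=\cos y+O(h),\qquad E_i=(1+O(h))\sin y,\\
cQ(jy)=-y^2(aE_r-yE_i)-jy^2(yE_r+aE_i).
\end{gathered}\tag{7}
$$

### A. A necessary condition for local stability

Put $\sigma=a^2$, and consider the domain

$$
\Omega=\{s:\ \operatorname{Re}s>\sigma,\ \ |\operatorname{Im}s+3\operatorname{Arg}s|<2\pi\}.
$$

By (4), it contains $z_0$ for large $W$. We first show that $Q$ is finite on $\partial\Omega$ and that, uniformly there,

$$
\operatorname{Re}Q(s)\ge-\big(1+o(1)\big)\frac{a^2}{4c}.\tag{8}
$$

On the curved parts of the boundary, $s^3e^s$ is real and positive, and $\pi/2<|\operatorname{Im}s|<2\pi$. We have

$$
\frac1{cQ(s)}=\frac{h}{s^2}+\frac{1}{s^3e^s(1+a/s)} .
$$

For small $a$, the last term has real part at least $1/(2s^3e^s)$. If $|\operatorname{Arg}s|\le\pi/4$, the first term has non-negative real part. Otherwise $|s|<9$, and the last term dominates because $h\to0$. Hence $Q$ is finite and $\operatorname{Re}Q>0$ on these curves.

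On the remaining part of the boundary, $s=\sigma+jy$. Here $|y|<2$ for small $\sigma$, because $2+3\pi/2>2\pi$. Between $jy$ and $\sigma+jy$, the derivative of $cQ$ is $O(y^2+a^2)$. So (7) yields

$$
c\operatorname{Re}Q(\sigma+jy)\ge(1-o(1))\,y^3\sin y-(1+o(1))\,ay^2-O(a^4).
$$

The right side is positive for $a^{1/4}\le|y|\le2$. For $|y|\le a^{1/4}$ we have $y^3\sin y=(1+o(1))y^4$, and minimising the resulting quadratic in $y^2$ gives $-(1/4+o(1))a^2$. This proves (8).

Now let $\nu$ be monotone. By slicing its density horizontally, we can write it as a mixture of uniform distributions on $[0,Y]$. This is Khinchin's representation. The value $Y=0$ accounts for the atom, and $\mathbb EY=2m$. Thus

$$
\Psi(s)=\mathbb E\,\frac{1-e^{-sY}}{Y},
$$

where the fraction is read as $s$ when $Y=0$. It follows that

$$
\operatorname{Re}\Psi(s)\ge\Psi(\sigma)\qquad\text{whenever }\operatorname{Re}s\ge\sigma.\tag{9}
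$$

Suppose that $\nu$ is stable and that $\operatorname{Re}(\Psi+Q)>0$ on $\partial\Omega$. The function $F=cP/(s\Delta)$ is then analytic on $\overline\Omega$ and tends to zero at infinity. On $\partial\Omega$ it equals $1/(\Psi+Q)$, so its real part is positive there. By the minimum principle, $\operatorname{Re}F>0$ throughout $\Omega$. This contradicts $F(z_0)=0$.

In view of (8) and (9), every stable monotone rule therefore satisfies

$$
\Psi(a^2)\le\big(1+o(1)\big)\frac{a^2}{4c},
\qquad\text{that is,}\qquad cK(a^2)\le\frac14+o(1),\tag{10}
$$

where the error term does not depend on the rule.

It remains to turn (10) into a bound on the memory. Suppose that $m\le\gamma c/a^2$ for a fixed $\gamma>0$. The function $(1-e^{-x})/x=\int_0^1e^{-xt}\,dt$ is convex and decreasing, so Jensen's inequality gives

$$
cK(a^2)\ge\frac{1-e^{-2\gamma c}}{2\gamma}\longrightarrow\frac1{2\gamma}.
$$

This contradicts (10) if $\gamma<2$.

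For an exponential mixture, $K(s)=\mathbb E(1+sV)^{-1}$ for a random variable $V\ge0$ with mean $m$. Jensen's inequality now gives

$$
cK(a^2)\ge \frac{c}{1+\gamma c}\longrightarrow\frac1\gamma,
$$

which contradicts (10) if $\gamma<4$. Both lower bounds in (5) follow.

### B. A sufficient condition for local stability

We add a small instantaneous term to a slow average. This is the classical idea of lag compensation, and is related to the proportional-integral design in [3].

Fix $\lambda\in(0,1/4)$ and $\eta\in(0,1]$, and put

$$
\varepsilon=\frac a{2c},\qquad T=\frac{c}{\lambda a^2},\qquad
\chi(s)=\frac{e^{-(1-\eta)Ts}}{1+\eta Ts}.
$$

The function $\chi$ is the transform of a random variable $Z\ge0$ with mean $T$ and variance $\eta^2T^2$. Consider the rule

$$
K(s)=\varepsilon+(1-\varepsilon)\frac{1-\chi(s)}{sT}.\tag{11}
$$

Apart from its atom, this rule has density $(1-\varepsilon)\Pr(Z>t)/T$, which is constant up to age $(1-\eta)T$ and then decays exponentially. It is monotone, and it is an exponential mixture when $\eta=1$. Its memory is

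$$
m=(1-\varepsilon)\frac{\mathbb EZ^2}{2T}=(1-\varepsilon)\,\frac{1+\eta^2}{2\lambda}\,\frac c{a^2}.\tag{12}
$$

We now prove that (11) is stable for large $W$. Replace the coefficient $1-\varepsilon$ by $\theta\in[0,1-\varepsilon]$, and denote the resulting functions by $K_\theta$ and $\Delta_\theta$. Note that $\Delta_\theta(0)>0$. At $\theta=0$,

$$
\frac{\Delta_0(s)}s=s+a+\frac{ah}2+\frac{a(1+ah)}{2s}-\frac a2\,\frac{1-e^{-s}}s .
$$

For $s\ne0$ with $\operatorname{Re}s\ge0$, the real part is at least $a/2$. So $\Delta_0$ has no zero in the closed right half-plane.

Since $|K_\theta|\le1$ in that half-plane, any zeros of $\Delta_\theta$ there lie in a bounded set independent of $\theta$. By the argument principle, it suffices to exclude zeros $j\omega$, $\omega>0$, for every $\theta$.

If $\omega^2\ge2a$, then $c|K_\theta(j\omega)|\le a/2+2\lambda a^2/\omega\le a$. Hence

$$
|cK_\theta P|\le a(1+2h\omega)<\omega^2\le|D|,
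$$

and there is no zero.

Otherwise, put $r=\omega^2/a\in(0,2)$ and write $\chi=\chi(j\omega)$. By (6) and (7), the real and imaginary parts of the characteristic equation become

$$
\theta\lambda(1-\operatorname{Re}\chi)=r\big(1-r+o(1)\big),\tag{13}
$$

$$
\theta\lambda a\operatorname{Im}\chi=\omega\big(\tfrac12-r+o(1)\big),\tag{14}
$$

with errors uniform in $r$ and $\theta$. There are two cases.

Suppose that $r\ge1/4$. Then $a/\omega\to0$, so (14) gives $r=1/2+o(1)$. Also $\omega T\to\infty$, so $\chi\to0$. Equation (13) now gives $\theta\lambda=1/4+o(1)$, which contradicts $\lambda<1/4$.

Suppose that $r<1/4$. Then (13) and (14) give

$$
\theta\lambda(1-\operatorname{Re}\chi)\le\frac{2\omega^2}a,\qquad
\theta\lambda|\operatorname{Im}\chi|\ge\frac{\omega}{5a},
$$

so that $1-\operatorname{Re}\chi\le10\,\omega|\operatorname{Im}\chi|$. On the other hand, $|\operatorname{Im}\chi|\le\min(1,\omega T)$ because $\mathbb EZ=T$, and

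$$
1-\operatorname{Re}\chi\ge1-(1+\eta^2\omega^2T^2)^{-1/2}\ge\kappa\min(1,\omega T)^2
$$

for some $\kappa>0$ depending only on $\eta$. Thus $\kappa\min(1/\omega,T)\le10$. This is impossible for large $W$, since $\omega\to0$ and $T\to\infty$.

The rule (11) is therefore stable. In (12), letting $\lambda\uparrow1/4$ and $\eta\downarrow0$ gives the constant $2$. Letting $\lambda\uparrow1/4$ with $\eta=1$ gives the constant $4$. This completes the proof of Theorem 1. ∎

### C. Remarks

(i) With the default Compound TCP parameters and $\rho=2\times10^{-4}$, as in [6], the leading term of $m_{\rm mon}$ is about $0.0082\,W^{5/2}$. This term equals about $820$ RTTs at $W=100$, and $2.6\times10^5$ RTTs at $W=1000$. For TCP Reno it is $\rho W^4/4$.

(ii) One exponential average together with the current sample is asymptotically optimal among all exponential mixtures. Further time scales bring no gain at leading order.

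(iii) The quantity $\operatorname{Re}\Psi(j\omega)=-\omega\operatorname{Im}K(j\omega)$ measures the lag introduced by the average. Monotonicity prevents it from being negative at any frequency. We next examine rules that are free of this restriction.

## IV. Compound TCP with RED in the absence of monotonicity

Let $m_{\rm all}(W,M)$ be the infimum of the memories of all $M$-stable rules.

**Theorem 2.** *There are absolute constants $M_0>1$ and $C_1,C_2>0$ with the following property. Fix $\alpha,\beta,\rho>0$ and $0\le k<1$. For all sufficiently large $W$ and all $M\in[M_0,\infty]$,*

$$
C_1\Big(\log W+\frac{(\log W)^2}{\log M}\Big)\le m_{\rm all}(W,M)\le C_2\Big(\log W+\frac{(\log W)^2}{\log M}\Big).\tag{15}
$$

*Moreover, $m_{\rm all}(W,\infty)\ge(1-o(1))\log W$.*

### A. Stable rules with short memory

We first stabilise the loop at a small fixed gain. We then raise the gain to $c$ by multiplying the characteristic function by an exponential, which creates no zeros. Designing a stable controller through a zero-free function is a standard device in strong stabilisation [9], [10]. The additional difficulty here is that the weights must remain non-negative. We call a function *positive* if it is the Laplace transform of a finite non-negative measure on $[0,\infty)$.

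The first step uses the known fact that delayed position feedback can damp an oscillator [8], [11]. For small $\xi>0$, any zero of

$$
z^2+1+\xi e^{-3\pi z/2}
$$

in the closed right half-plane must be close to $\pm j$. There is exactly one zero near each of these points, and it satisfies $dz/d\xi=-1/2$ at $\xi=0$. We may therefore fix $\xi>0$ so that the closed right half-plane contains no zero.

Next, fix $\mu>0$ so small that the same holds for $z^2+e^{-\mu z}(1+\xi e^{-3\pi z/2})$. This is possible because zeros in that half-plane are uniformly bounded, and the functions converge locally uniformly as $\mu\to0$. Define

$$
J(s)=\mu^2\big(1+\xi e^{-3\pi s/(2\mu)}\big),\qquad \Delta_*=D+JP.
$$

The function $J$ is positive. When $a=h=0$, the function $\Delta_*(\mu z)/\mu^2$ is the one just considered. The same compactness argument shows that, for large $W$,

$$
\Delta_*(s)\neq0\quad\text{and}\quad|D(s)/\Delta_*(s)|\le M_1\qquad(\operatorname{Re}s\ge0),\tag{16}
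$$

where $M_1$ is an absolute constant.

For the second step, fix $\Lambda\ge4$ such that $\mu^2/8\ge8/\Lambda^2+1/\Lambda$. For a parameter $R\ge1$, put

$$
\psi(s)=\frac1{P(0)(1+\Lambda s)^3(1+Rs)},\qquad\varphi=P\psi .
$$

We claim that $\varphi$ and $\Delta_*\psi$ are positive when $a\le1$ and $h\le1/2$.

The factor $(1+Rs)^{-1}$ is positive and may be omitted. Up to a positive constant, $(1+\Lambda s)^{-3}$ is the transform of $y(t)=t^2e^{-t/\Lambda}$, extended by zero to $t<0$. Since $y(0)=y'(0)=0$, it suffices to check that

$$
v(t):=y(t-1)+h\big(y'(t)+ay(t)\big)\ge0,\qquad y''(t)+ay'(t)+\mu^2v(t)\ge0.\tag{17}
$$

The second atom of $J$ only adds a delayed positive multiple of $v$.

For $0<t\le\Lambda/2$, both $y'$ and $y''$ are non-negative, so (17) holds. For $t\ge\Lambda/2$,

$$
y(t-1)\ge\frac{y(t)}4,\qquad \frac{y'}{y}=\frac2t-\frac1\Lambda\ge-\frac1\Lambda,\qquad
\frac{y''}y=\frac2{t^2}-\frac4{\Lambda t}+\frac1{\Lambda^2}\ge-\frac8{\Lambda^2}.
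$$

Thus $v\ge y/8$, and the choice of $\Lambda$ gives the second inequality in (17). This proves the claim.

Now put $g=\log(c/J(0))\sim2\log W$, and define $K$ by

$$
cK=J+\Delta_*\psi\sum_{l\ge1}\frac{g^l\varphi^{\,l-1}}{l!}.\tag{18}
$$

Every term is positive. As $\varphi(0)=1$ and $\Delta_*(0)\psi(0)=J(0)$, the total mass is $J(0)e^g=c$. Hence $K$ is the transform of a probability measure. The series also converges for small negative $s$, so this measure has an exponentially decaying tail.

Substituting (18) into (3) gives the exact factorisation

$$
\Delta=\Delta_*\,e^{g\varphi}.\tag{19}
$$

The rule is therefore stable, by (16). Taking logarithmic derivatives of (19) at zero, we obtain

$$
m=-g\varphi'(0)+O(1)=O(gR).\tag{20}
$$

It remains to bound the margin. Write $\varphi=\varphi_0/(1+Rs)$. The function $\varphi_0$ is the transform of a probability measure whose first two moments are bounded by absolute constants. Thus $\operatorname{Re}\varphi_0(j\omega)\ge1-O(\omega^2)$ and $|\operatorname{Im}\varphi_0(j\omega)|=O(|\omega|)$. Consequently, for an absolute constant $C_3$,

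$$
\operatorname{Re}\varphi(j\omega)=\frac{\operatorname{Re}\varphi_0+R\omega\operatorname{Im}\varphi_0}{1+R^2\omega^2}\ge-\frac{C_3R\omega^2}{1+R^2\omega^2}\ge-\frac{C_3}R .
$$

By (16) and (19), $|1+L(j\omega)|\ge M_1^{-1}e^{-C_3g/R}$. Choose

$$
M_0=\max(e,M_1^2),\qquad R=1+\frac{2C_3g}{\log M}.
$$

The rule is then $M$-stable, and (20) gives the upper bound in (15).

### B. A matching lower bound

We use conformal mapping and interpolation at right half-plane zeros, in the manner of Khargonekar and Tannenbaum [12], but applied to the logarithm of $1+L$. Consider any sequence of stable rules with $W\to\infty$. Since the sequence is arbitrary, the resulting bounds are uniform over all stable rules.

The function $1+L=\Delta/D$ has no zeros in the open right half-plane. Let $u=\log(1+L)$ be the branch that is real on $(0,\infty)$, and put $G=\log c\sim2X$. For $x>0$,

$$
L(x)=\frac{cK(x)}x\Big(h+\frac{e^{-x}}{x+a}\Big),\tag{21}
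$$

so $u$ is positive and decreasing on the real axis. Jensen's inequality gives $K(x)\ge e^{-mx}$, and hence

$$
u(x)\ge G-(m+1)x-\log2\qquad(0<x\le1).\tag{22}
$$

Since $|K|\le1$, we also have

$$
\operatorname{Re}u(s)\le G':=\log\big(1+c(X^2+hX)\big)=(1+o(1))G\qquad(\operatorname{Re}s\ge1/X).\tag{23}
$$

At each zero $z_n$ of $P$ we have $L=0$, so $u(z_n)\in2\pi j\mathbb Z$. We now show that, for each fixed $A$ and all large $W$,

$$
u(z_n)=0\qquad(|n|\le AX).\tag{24}
$$

Let $f(\zeta)=u(X\zeta)/X$. By (23), $\operatorname{Re}f\le3$ for $\operatorname{Re}\zeta\ge X^{-2}$, and $0<f(1)\le3$. These functions are therefore locally bounded in the right half-plane, and form a normal family.

Any subsequential limit is real, non-negative and non-increasing on $(0,\infty)$. It vanishes at $1$, because $\operatorname{Re}f(z_0/X)=0$ and $z_0/X\to1$. Hence it vanishes on $[1,\infty)$, and so identically. It follows that $u'(X\zeta)=f'(\zeta)\to0$ locally uniformly.

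By (4), the differences $u(z_{n+1})-u(z_n)$ thus tend to zero uniformly in the range considered. They lie in $2\pi j\mathbb Z$, so they are eventually zero. Finally, $u(z_{-1})=\overline{u(z_0)}=-u(z_0)$, so the common value is zero. This proves (24).

We next use a consequence of the Schwarz lemma, proved in the Appendix. Let $\delta\in\{0,1/X\}$, and let $\Theta$ be analytic with $|\Theta|\le1$ in $\operatorname{Re}s>\delta$. If $\Theta$ vanishes at the points in (24), for each fixed $A$ and all large $W$, then

$$
|\Theta(x)|\le\exp\big(-(1-o(1))(x-\delta)\big),\qquad\text{uniformly for }\delta<x\le1.\tag{25}
$$

First take $\delta=1/X$ and $\Theta=u/(2G'-u)$, which is bounded by $1$ because of (23). For fixed $x\in(0,1]$, (25) gives

$$
u(x)\le\Big(\frac2{1+e^x}+o(1)\Big)G .
$$

Comparing this with (22), we find $mx\ge(\tanh(x/2)-o(1))G$. As $x$ may be arbitrarily small,

$$
m\ge\big(\tfrac12-o(1)\big)G=(1-o(1))\log W.\tag{26}
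$$

Now suppose that the rule is $M$-stable with $M<\infty$, and put $\ell=\log M$. The maximum principle, applied to $D/\Delta$, gives $\operatorname{Re}u\ge-\ell$ in the right half-plane. So we may take $\delta=0$ and $\Theta=u/(u+2\ell)$. For large $W$, (25) gives

$$
u(x)\le\frac{2\ell}{e^{x/2}-1}\le\frac{4\ell}x\qquad(0<x\le1).
$$

Choose $x=G/(4(m+1))$, which is at most $1$ by (26). Then (22) gives $u(x)\ge G/2$, and therefore

$$
m+1\ge\frac{G^2}{32\log M}.\tag{27}
$$

Together, (26) and (27) give the lower bound in (15). This completes the proof of Theorem 2. ∎

### C. Dependence on the slope of the drop curve

Flattening the drop curve is normally regarded as a safe adjustment. We now show that it is not safe for any rule with logarithmic or squared-logarithmic memory.

**Theorem 3.** *Fix $\alpha,\beta,\rho>0$ and $0\le k<1$. For large $W$, any rule that is stable for every slope in $(0,\rho]$ satisfies*

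$$
m+1\ge\frac{c}{50\,a^{3/2}},
$$

*where $c$ is evaluated at the slope $\rho$. The right side is of order $W^{(7-3k)/2}$.*

Changing the slope multiplies $L$ by a constant, and leaves $a$ and $h$ unchanged. The hypothesis therefore implies that $L$ omits $(-\infty,-1]$ in the right half-plane. Thus $\sqrt{1+L}$ maps that half-plane into itself, and the Schwarz–Pick lemma gives

$$
-xL'(x)\le2\big(1+L(x)\big)\qquad(x>0).\tag{28}
$$

Equivalently, $x^2(1+L(x))$ is non-decreasing.

Let $x_1=2\sqrt a$. Since $K$ is non-increasing, (21) shows that, for large $W$,

$$
-\frac{x_1L'(x_1)}{L(x_1)}\ge1+\frac{x_1+x_1/(x_1+a)}{1+h(x_1+a)e^{x_1}}
\ge1+\frac{1+\frac32\sqrt a}{1+O(h\sqrt a)}\ge2+\sqrt a .
$$

By (28), $L(x_1)\le2/\sqrt a$. Hence $x^2L(x)\le x_1^2(1+L(x_1))\le9\sqrt a$ for all $x\le x_1$.

Take $x=\min\{a,1/(m+1)\}$. Then (21) and $K(x)\ge e^{-mx}$ give $x^2L(x)\ge cx/(2ea)$, so

$$
x\le\frac{18e\,a^{3/2}}c .
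$$

The right side is less than $a$ for large $W$. Thus $x=1/(m+1)$, and the theorem follows because $18e<50$. ∎

### D. Remarks

(i) The gap between Theorems 1 and 2 persists under a fixed stability margin $1/M$ with $M\ge M_0$. General rules then need memory of order $(\log W)^2$, while monotone rules still need at least order $W^{4-2k}$.

(ii) By Theorem 3, the short rules are conditionally stable, in the classical sense described by Bode [13]. No other construction can avoid this.

(iii) The constant $C_2$ has not been optimised. We do not claim that rule (18) outperforms rule (11) at any particular value of $W$.

## V. Conclusions

We studied the local stability of the fixed-delay Compound TCP-RED model with freely chosen averaging weights. For a fixed drop curve and a large bandwidth-delay product $W$, some averaging is necessary, and suitable averaging is sufficient. Among non-increasing weights, the least memory is asymptotic to $2\rho\beta W^{4-2k}/((2-k)\alpha)^2$ round-trip times, and restricting to exponential mixtures doubles it. Among all non-negative weights it is of order $\log W$. Giving up monotonicity therefore reduces the required memory from polynomial to logarithmic, at the price of conditional stability.

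### A. Avenues for future work

Our rules are tuned to a known value of $W$. It would be useful to find the least memory of a single rule that serves a range of RTTs. The exact order of the memory in Theorem 3 and the leading constants in Theorem 2 also remain open. Finally, we have not studied basins of attraction, queue-dependent RTTs or packet-level behaviour, all of which matter for implementation.

## Appendix: Zeros of $P$

### A. Location of the zeros

Fix $A>0$, and let $|n|\le AX+1$. Consider the map

$$
z\longmapsto X+(2n+1)\pi j-\operatorname{Log}(z+a)
$$

on the closed disc of radius $2\log X$ about $X+(2n+1)\pi j$. On this disc, $|\operatorname{Log}(z+a)|\le\log X+O(1)$. On the half-plane $\operatorname{Re}z\ge X/2$, the derivative of the map has modulus at most $2/X$. So for large $W$ the map is a contraction of the disc into itself.

Its fixed point $z_n$ satisfies $e^{-z_n}=-h(z_n+a)$, and is thus a zero of $P$. These zeros are distinct, since $z_n+\operatorname{Log}(z_n+a)$ determines $n$. Uniqueness of the fixed point gives $z_{-1}=\overline{z_0}$. The fixed-point equations also give

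$$
|z_{n+1}-z_n|\le2\pi+\frac2X|z_{n+1}-z_n|,\qquad \operatorname{Im}z_0=\pi-\operatorname{Arg}(z_0+a)\to\pi .
$$

This proves (4).

### B. Proof of estimate (25)

Fix $A$, and divide $\Theta$ by the Blaschke factors of the half-plane $\operatorname{Re}s>\delta$ at the points $z_n$, $|n|\le AX$. The maximum principle gives

$$
|\Theta(x)|^2\le\prod_{|n|\le AX}\left|\frac{x-z_n}{x+\overline{z_n}-2\delta}\right|^2
=\prod_{|n|\le AX}\left(1-\frac{4(x-\delta)(\operatorname{Re}z_n-\delta)}{|x+\overline{z_n}-2\delta|^2}\right).
$$

Using $1-t\le e^{-t}$, we obtain $|\Theta(x)|\le e^{-(x-\delta)S}$, where

$$
S=\sum_{|n|\le AX}\frac{2(\operatorname{Re}z_n-\delta)}{|x+\overline{z_n}-2\delta|^2}.
$$

By (4), uniformly for $\delta<x\le1$,

$$
S=(1+o(1))\sum_{|n|\le AX}\frac{2X}{X^2+4\pi^2n^2}\longrightarrow\frac2\pi\arctan(2\pi A).
$$

The limit tends to $1$ as $A\to\infty$, which proves (25).
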